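# Structure Discovery for Partially Linear Models without Eigenvalue Conditions: A Sharp Correlation Threshold under Gaussian Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sorting covariates into null, linear and nonlinear ones usually rest on eigenvalue or incoherence conditions. We remove these conditions for $d$ covariates on $[0,1]$ whose pairs have Gaussian copulas. The marginals and the latent correlation matrix are unknown, and the matrix may be singular. We assume known bounds on the pairwise latent correlations ($\rho<1$), on the sub-Gaussian noise, and on the sum of the Lipschitz constants of the components on the quantile scale.

For $n$ observations and $d\ge n^2$, we identify the minimax sup-norm rate for recovering all components with a one-dimensional modulus of continuity, up to universal constants. This rate tends to zero with $(\log d)/n$ if and only if $\rho\le1/\sqrt2$. If at most $s$ components are nonzero, with $s$ known, every $\rho<1$ suffices. A convex program then attains the rate $s^{C}\{\log(nd)/n\}^{1/3-\eta}$ for any small $\eta>0$, with $C=C(\rho,\eta)$, and the exponent $1/3$ cannot be exceeded even for independent covariates. Both procedures control the false discovery rate in finite samples, with linearity certified up to the estimation error.

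## Introduction

A partially linear model (PLM) lets some covariates act through a slope and others through an unknown curve. The division is rarely known in advance. One therefore starts from

$$y=b_0+\sum_{j=1}^d g_j(x_j)+\varepsilon,\qquad \mathbf x\in[0,1]^d,\qquad \mathbb Eg_j(x_j)=0,\tag{1}$$

and asks whether each $g_j$ is zero, linear or nonlinear. The Linear And Nonlinear Discoverer (LAND) of Zhang, Cheng, and Liu (2011) was designed for this task.

The main obstacle is that other covariates can imitate a component. The theory of sparse additive models excludes this through irrepresentability, compatibility or restricted eigenvalue conditions (Ravikumar et al. 2009; Meier, van de Geer, and Bühlmann 2009; Koltchinskii and Yuan 2010). Recent results for unknown dependent designs assume bounds on the joint density (Ferrere, Gamboa, and Loubes 2026).

Closest to our setting, Guo and Zhang (2022) showed that, under pairwise Gaussian copulas, the infimum of $\operatorname{Var}(\sum_jg_j)/\sum_j\operatorname{Var}(g_j)$ is the smallest eigenvalue of the latent correlation matrix. This gives no guarantee when that matrix is singular. The usual alternative, a bound on pairwise correlations, requires them to be of order $1/s$ for $s$ active variables, even in linear models (Lounici 2008).

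Knockoffs (Barber and Candès 2015; Candès et al. 2018) have been used to control the false discovery rate (FDR) in additive models (Dai, Lyu, and Li 2023). Our starting point is KI-LAND (Wang et al. 2025), which combines them with LAND. Its power analysis assumes both minimal eigenvalue and mutual incoherence conditions. Some such restriction is inherent in knockoffs, because a covariate determined by the others must equal its own knockoff.

We show that structure discovery itself can do without these conditions. We work with pairwise Gaussian copulas whose correlations are at most $\rho$ in absolute value, sub-Gaussian noise, and a bounded sum of Lipschitz constants. Our procedure is called *Rank-Weighted LAND* (RW-LAND). The contributions are as follows.

i) *A sharp threshold.* With no limit on the number of active variables, RW-LAND attains the minimax sup-norm rate for every $\rho$ when $d\ge n^2$. Uniformly consistent recovery is possible exactly when $\rho\le1/\sqrt2$, and the rate is polynomial when $\rho<1/\sqrt2$.

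ii) *Sparse models for every $\rho<1$.* With $s$ active variables, a convex program comes arbitrarily close to the rate exponent of independent covariates, at a cost polynomial in $s$. The latent rank may be as small as $O(\log d)$.

iii) *Finite-sample FDR control* for both lists of discoveries, including designs on which every knockoff is trivial.

Several ingredients are borrowed. Sums of ridge functions are known to be unique up to polynomials (Buhmann and Pinkus 1999). High Hermite degrees are a standard way to reduce coherence (Oymak and Soltanolkotabi 2020). Non-normal marginals provide identification in copula corrections for endogeneity (Park and Gupta 2012; Breitung, Mayer, and Wied 2023). We also use optimal recovery (Donoho 1994) and regression on ranks (Yang 1981). The step added here is to recover the low Hermite degrees of a component from its high degrees. The threshold comes from a quantitative form of the argument behind Hardy's (1933) uncertainty principle.

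## Methodology

### Problem Setup

We observe $n\ge2$ independent copies of $(\mathbf x,y)$ from (1), with $d\ge2$. Let $\mathcal I_O$, $\mathcal I_L$ and $\mathcal I_N$ index the components that are zero, nonzero affine and non-affine. We measure nonlinearity by

$$N(g)=\min_{b,\beta}\ \sup_{x\in[0,1]}|g(x)-b-\beta x|.$$

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Assumption 1** (Pairwise Gaussian copula). *Each $x_j$ has a continuous distribution function $F_j$, strictly increasing on $[0,1]$, with inverse $Q_j$. Put $z_j=\Phi^{-1}(F_j(x_j))$. For $j\ne l$, the pair $(z_j,z_l)$ is bivariate normal with correlation $|\Sigma_{jl}|\le\rho$, where $0<\rho<1$.*

**Assumption 2** (Bounded signal and noise). *The functions $G_j=g_j\circ Q_j$ satisfy $\sum_j\operatorname{Lip}(G_j)\le1$. The noise is independent of $\mathbf x$, and $\mathbb Ee^{t\varepsilon}\le e^{t^2/2}$ for all real $t$.*

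Let $\mathcal P(\rho,s)$ be the set of such laws with at most $s$ nonzero components. Thus $\mathcal P(\rho,d)$ does not restrict their number. Neither $\Sigma$ nor the $F_j$ are known.

**Remark 1.** Any known bounds can be brought to the form in Assumption 2 by rescaling $y$. If $x_j$ has density at least $1/\kappa$, then $\operatorname{Lip}(G_j)\le\kappa(|\int g_j'|+\|g_j''\|_{L^2})$. So, for such marginals, Assumption 2 covers second-order Sobolev models with bounded unweighted LAND penalty.

Neither the copula nor the bounded range can simply be dropped. For an arbitrary design, $x_3=(x_1+x_2)/2$ destroys identification. For Gaussian covariates, so does $x_{m+1}=m^{-1/2}\sum_{l\le m}x_l$ with independent summands, although all correlations are at most $m^{-1/2}$.

### Degeneracy of Knockoff Variables

**Proposition 1.** *Let $p=\lceil6\rho^{-2}\log d\rceil<d$. There is a design satisfying Assumption 1, with $\operatorname{rank}\Sigma=p$, for which every model-X knockoff satisfies $\tilde{\mathbf x}=\mathbf x$ almost surely.*

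All our upper bounds apply to this design.

### Model Setup

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\varphi)$, and let $H_k$ be the orthonormal Hermite polynomials. Let $\mathcal V_K$ be the orthogonal complement of the polynomials of degree less than $K$. The Mehler operator

$$P_tf(z)=\mathbb Ef(tz+\sqrt{1-t^2}\,\xi),\qquad \xi\sim N(0,1),$$

satisfies $P_tH_k=t^kH_k$. With $f_j=G_j\circ\Phi$, the centered marginal regression of $y$ on $z_j$ is

$$m_j=f_j+\sum_{l\ne j}P_{\Sigma_{jl}}f_l.\tag{2}$$

Define the symmetric convex sets

$$\mathcal L=\Big\{G\circ\Phi:\operatorname{Lip}(G)\le1,\ \int_0^1G=0\Big\},\qquad \mathcal N_\rho=\operatorname{conv}\{P_tf:f\in\mathcal L,\ |t|\le\rho\}.$$

In (2), $f_j\in\mathcal L$ and $m_j-f_j\in\mathcal N_\rho$. The size of a component that the others can hide is measured by

$$\omega_\rho(\epsilon)=\sup\{\|f\|_\infty:\ f\in\mathcal L,\ \nu\in\mathcal N_\rho,\ \|f+\nu\|\le\epsilon\}.\tag{3}$$

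This modulus does not depend on $d$ or $\Sigma$. We read off values of $G_j$ with two families of weights, neither of which depends on the data.

**Lemma 1** (Optimal weights). *For $v\in[0,1]$ and $\epsilon>0$ there is $\psi_v\in\mathcal V_1$ such that, for all $f=G\circ\Phi\in\mathcal L$ and $\nu\in\mathcal N_\rho$,*
$$|G(v)-\langle\psi_v,f+\nu\rangle|+\epsilon\|\psi_v\|\le\omega_\rho(\epsilon).$$

**Lemma 2** (High-degree weights). *Let $K\ge1$ be an integer, $0<\eta\le1/2$, $0<h\le1/8$ and $A=(20/\eta)^K$. For $v\in[0,1]$ there is an explicit $\psi_{v,h}\in\mathcal V_K$ such that, for all $f=G\circ\Phi\in\mathcal L$,*
$$|G(v)-\langle\psi_{v,h},f\rangle|\le Ah,\qquad\|\psi_{v,h}\|\le Ah^{-(1+3\eta)/2}.$$

### RW-LAND

For a nominal level $q\in(0,1)$, put

$$\ell=\log(nd/q),\qquad\lambda=\sqrt{\ell/n},\qquad v_i=(i-1/2)/n.$$

For each $j$, let $y_{[1]},\dots,y_{[n]}$ be the responses ordered by the $j$th covariate, and set

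$$\hat m_j(z)=y_{[\lceil n\Phi(z)\rceil]}.\tag{4}$$

Let $i_j(x)=\max\{1,n\hat F_j(x)\}$, where $\hat F_j$ is the empirical distribution function. The constants $C_0$ and $C_1$ below are fixed in the proofs.

**General version.** Apply Lemma 1 with $\epsilon=\lambda$, and set

$$\hat g_j(x)=\langle\psi_{v_{i_j(x)}},\hat m_j\rangle,\qquad r=C_0\,\omega_\rho(\lambda).\tag{5}$$

**Sparse version.** Given $s\ge1$ and $\eta\in(0,1/2]$, put

$$K=\Big\lceil\frac{\log4s}{\log(1/\rho)}\Big\rceil,\qquad K'=K+\Big\lceil\frac{\log n}{\log(1/\rho)}\Big\rceil,\qquad\zeta=\frac{\log(20/\eta)}{\log(1/\rho)}.$$

Let $\Pi$ project onto $\operatorname{span}\{H_k:K\le k<K'\}$. For $l\ne j$, let $\hat t_{jl}$ be $\sin(\pi\hat\tau_{jl}/2)$ truncated to $[-\rho,\rho]$, where $\hat\tau_{jl}$ is Kendall's tau (Liu et al. 2012). Put $\hat t_{jj}=1$. Over $u_1,\dots,u_d$ in the range of $\Pi$, solve the following group form of the Dantzig selector (Candès and Tao 2007):

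$$\min\sum_j\|u_j\|\quad\text{subject to}\quad\max_j\Big\|\Pi\hat m_j-\sum_lP_{\hat t_{jl}}u_l\Big\|\le C_1\lambda.\tag{6}$$

This is a second-order cone program with $O(d\log n)$ variables. Call a solution $(\hat u_j)$, and use zero if the program is infeasible. With $\tilde m_j=\hat u_j+(I-\Pi)\hat m_j$ and $h=\lambda^{2/3}$, set

$$\hat g_j(x)=\langle\psi_{v_{i_j(x)},h},\tilde m_j\rangle,\qquad r=C_0\,s^\zeta\lambda^{2/3-\eta}.\tag{7}$$

In both versions, if $\lambda>1/32$ we set $\hat g_j=0$ instead. The reported sets are

$$\hat{\mathcal I}_O=\{j:\|\hat g_j\|_\infty\le r\},\qquad\hat{\mathcal I}_N=\{j:N(\hat g_j)>r\},\qquad\hat{\mathcal I}_L=(\hat{\mathcal I}_O\cup\hat{\mathcal I}_N)^c.\tag{8}$$

### Algorithm

**Algorithm 1: RW-LAND**

**Input:** the data, $q$ and $\rho$; for the sparse version, also $s$ and $\eta$.

1. Sort the responses by each covariate to form (4).
2. In the sparse version, compute Kendall's taus and solve (6).
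3. Compute the estimates and the radius by (5) or (7).
4. Return the three sets in (8).

## Theoretical Analysis

The proofs are in the supplementary material following the references.

### FDR Analysis

**Lemma 3** (Rank regression). *Suppose Assumptions 1 and 2 hold. Let $\Psi\subset\mathcal V_1$ be a fixed set with at most $e^{a\ell}$ elements. With probability at least $1-e^{-\ell}/3$,*
$$|\langle\psi,\hat m_j-m_j\rangle|\le C_a\lambda\|\psi\|\qquad\text{for all }j\text{ and all }\psi\in\Psi,$$
*where $C_a$ depends only on $a$.*

A member of $\hat{\mathcal I}_N$ is a false discovery if it is not in $\mathcal I_N$. A member of $\hat{\mathcal I}_L$ is false if it is null or has $N(g_j)>2r$. Some tolerance is needed here, because an arbitrarily small bump makes a linear function nonlinear. The FDR of a list is its expected fraction of false discoveries, with $0/0=0$.

**Theorem 1** (Recovery and FDR control). *Run the general version on a law in $\mathcal P(\rho,d)$, or the sparse version on a law in $\mathcal P(\rho,s)$. The constant $C_0$ can be taken universal in the first case, and $C_0,C_1$ depending only on $(\rho,\eta)$ in the second, so that*
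$$\mathbb P\Big(\max_j\|\hat g_j-g_j\|_\infty\le r\Big)\ge1-\frac q{nd}.\tag{9}$$
*In particular, $\mathrm{FDR}(\hat{\mathcal I}_L)\le q$ and $\mathrm{FDR}(\hat{\mathcal I}_N)\le q$ for all $n,d\ge2$.*

### Power Analysis

**Theorem 2** (Power of RW-LAND). *In the setting of Theorem 1, the following hold with probability at least $1-q/(nd)$.*

*i) Every $j$ with $N(g_j)>2r$ is in $\hat{\mathcal I}_N$. Every $j\in\mathcal I_L$ with $\|g_j\|_\infty>2r$ is in $\hat{\mathcal I}_L$. Every null variable is in $\hat{\mathcal I}_O$.*

*ii) In the sparse case, suppose also that every $x_j$ has density at least $1/\kappa$, with $\kappa$ known. Then explicit estimates of the slopes $\beta_j$ satisfy*
$$\max_{j\notin\mathcal I_N}|\hat\beta_j-\beta_j|\le C(\rho,\eta,\kappa)\,s^{3\zeta}\lambda.$$

The sparse radius (7) is explicit. The behavior of the general radius (5) is our main result.

**Theorem 3** (Correlation threshold).

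*i) If $\rho<1/\sqrt2$, there are $C,\vartheta>0$ depending only on $\rho$ such that $\omega_\rho(\epsilon)\le C\epsilon^{\vartheta}$ for $0<\epsilon<1$.*

*ii) If $\rho=1/\sqrt2$, then $\omega_\rho(\epsilon)\to0$ as $\epsilon\to0$.*

*iii) If $\rho>1/\sqrt2$, then $\omega_\rho(\epsilon)\ge\frac12\sqrt{2\rho^2-1}$ for every $\epsilon\ge0$.*

The general version uses only marginal regressions. The next theorem shows that the full data allow no better worst-case rate.

**Theorem 4** (Lower bounds). *Fix $q$, and let $n\to\infty$ with $d\ge n^2$ and $\lambda\le1$. Put*
$$\Delta=\begin{cases}\omega_\rho(\lambda)/64,&\text{if }s>\lceil\lambda^{-2}\rceil\ \text{(in particular if }s=d),\\ \lambda^{2/3}/128,&\text{if }1\le s\le\lceil\lambda^{-2}\rceil.\end{cases}$$
*The following hold even if the law of $\mathbf x$ is known.*

*i) Every estimator has $\max_j\|\hat g_j-g_j\|_\infty\ge\Delta/2$ with probability at least $1/2-o(1)$ under some law in $\mathcal P(\rho,s)$.*

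*ii) Suppose that a rule keeps the expected fraction of null variables in each of $\hat{\mathcal I}_L$ and $\hat{\mathcal I}_N$ at most $q$ throughout $\mathcal P(\rho,s)$. Then, under some law in this class, a variable with $\|g_j\|_\infty\ge\Delta$ is discovered with probability at most $2q+o(1)$.*

**Remark 2.** Let $d\ge n^2$ and $\log d=o(n)$. By Theorems 1 and 4, the minimax rate over $\mathcal P(\rho,d)$ is $\omega_\rho(\sqrt{(\log d)/n})$, up to universal constants. By Theorem 3, it tends to zero exactly when $\rho\le1/\sqrt2$.

For a fixed small accuracy, a sample of order $\log d$ therefore suffices at or below the threshold, whatever $s$ is. Above the threshold, order $s\log d$ is necessary and $s^C\log d$ is sufficient.

**Remark 3.** The threshold has a simple explanation. In (2), the other variables contribute at most $\rho^k$ to the $k$th Hermite coefficient. The coefficients of a nonzero member of $\mathcal L$ cannot decay at a geometric rate faster than $2^{-k/2}$, and a linear function of a uniform covariate attains this rate.

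**Remark 4.** By (2) and (3), $\|g_j\|_\infty\le\omega_\rho(\|m_j\|)$. For $\rho<1/\sqrt2$, this gives $\|m_j\|\ge(\|g_j\|_\infty/C)^{1/\vartheta}$. Thus an active variable cannot be masked in its marginal regression. A lower bound on $\|m_j\|$ is a hypothesis in nonparametric independence screening (Fan, Feng, and Song 2011). Here it follows from the size of the component.

## Conclusion

Under Assumptions 1 and 2, a bound on pairwise correlations can replace eigenvalue conditions in structure discovery. The critical value is $1/\sqrt2$ when the number of active variables is unrestricted, and any value below one suffices for sparse models. Both results cover designs on which knockoffs are trivial.

The results are theoretical, and the constants are conservative. We have not determined the best exponent $\vartheta$ or the best power of $s$, and the value of $\vartheta$ given by our proof is very small. We also make no claim about the cost of computing the weights in Lemma 1.

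## References

Barber, R. F.; and Candès, E. J. 2015. Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43(5).

Bobkov, S.; and Ledoux, M. 2019. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261(1259).

Breitung, J.; Mayer, A.; and Wied, D. 2023. Asymptotic properties of endogeneity corrections using nonlinear transformations. arXiv:2207.09246.

Buhmann, M. D.; and Pinkus, A. 1999. Identifying linear combinations of ridge functions. *Advances in Applied Mathematics*, 22(1).

Candès, E.; Fan, Y.; Janson, L.; and Lv, J. 2018. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society Series B*, 80(3).

Candès, E.; and Tao, T. 2007. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics*, 35(6).

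Dai, X.; Lyu, X.; and Li, L. 2023. Kernel knockoffs selection for nonparametric additive models. *Journal of the American Statistical Association*, 118(543).

Donoho, D. L. 1994. Statistical estimation and optimal recovery. *The Annals of Statistics*, 22(1).

Fan, J.; Feng, Y.; and Song, R. 2011. Nonparametric independence screening in sparse ultra-high-dimensional additive models. *Journal of the American Statistical Association*, 106(494).

Ferrere, B.; Gamboa, F.; and Loubes, J.-M. 2026. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Guo, Z.; and Zhang, C.-H. 2022. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications*, 150.

Hardy, G. H. 1933. A theorem concerning Fourier transforms. *Journal of the London Mathematical Society*, 8(3).

Koltchinskii, V.; and Yuan, M. 2010. Sparsity in multiple kernel learning. *The Annals of Statistics*, 38(6).

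Liu, H.; Han, F.; Yuan, M.; Lafferty, J.; and Wasserman, L. 2012. High-dimensional semiparametric Gaussian copula graphical models. *The Annals of Statistics*, 40(4).

Lounici, K. 2008. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electronic Journal of Statistics*, 2.

Meier, L.; van de Geer, S.; and Bühlmann, P. 2009. High-dimensional additive modeling. *The Annals of Statistics*, 37(6B).

Oymak, S.; and Soltanolkotabi, M. 2020. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 1(1).

Park, S.; and Gupta, S. 2012. Handling endogenous regressors by joint estimation using copulas. *Marketing Science*, 31(4).

Ravikumar, P.; Lafferty, J.; Liu, H.; and Wasserman, L. 2009. Sparse additive models. *Journal of the Royal Statistical Society Series B*, 71(5).

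Sitaram, A.; and Sundari, M. 1997. An analogue of Hardy's theorem for very rapidly decreasing functions on semi-simple Lie groups. *Pacific Journal of Mathematics*, 177(1).

Wang, H.; Song, B.; Deng, H.; and Chen, H. 2025. Knockoffs inference for partially linear models with automatic structure discovery. *Proceedings of the AAAI Conference on Artificial Intelligence*.

Yang, S.-S. 1981. Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *Journal of the American Statistical Association*, 76(375).

Zhang, H. H.; Cheng, G.; and Liu, Y. 2011. Linear or nonlinear? Automatic structure discovery for partially linear models. *Journal of the American Statistical Association*, 106(495).

## Supplementary Material

### Preliminary Facts

Every $f=G\circ\Phi\in\mathcal L$ has $\|f\|_\infty\le1/2$ and $|f'|\le\varphi$ almost everywhere. If $M=\|f\|_\infty$, then $|G|\ge M/2$ on an interval of length $M/2$. Hence

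$$\|f\|_\infty\le2\|f\|^{2/3}.\tag{10}$$

Since $P_tH_k=t^kH_k$,

$$|\langle\psi,\nu\rangle|\le\rho^K\|\psi\|\qquad(\psi\in\mathcal V_K,\ \nu\in\mathcal N_\rho).\tag{11}$$

For $0<\epsilon\le1$, put $a=\epsilon^{2/3}/4$. Let $G$ interpolate linearly through $(0,0)$, $(a,a)$, $(3a,-a)$, $(4a,0)$ and vanish afterwards. Then $G\circ\Phi\in\mathcal L$ and $\int G^2=4a^3/3\le\epsilon^2$. Taking $\nu=0$ in (3) gives

$$\omega_\rho(\epsilon)\ge\epsilon^{2/3}/4.\tag{12}$$

### Proof of Proposition 1

Draw independent uniform unit vectors $a_1,\dots,a_d\in\mathbb R^p$. For $j\ne l$, the spherical cap bound gives $\mathbb P(|a_j^\top a_l|>\rho)\le2e^{-p\rho^2/2}\le2d^{-3}$. Almost surely, any $p$ of the vectors span $\mathbb R^p$. Fix a realization with this property and with all $|a_j^\top a_l|\le\rho$.

Put $x_j=\Phi(a_j^\top\xi)$ with $\xi\sim N(0,I_p)$. Then $x_j=T_j(\mathbf x_{-j})$ for some function $T_j$. Exchangeability makes $(\tilde x_j,\mathbf x_{-j})$ equal in law to $(x_j,\mathbf x_{-j})$. Therefore $\tilde x_j=T_j(\mathbf x_{-j})=x_j$ almost surely. ∎

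### Proof of Lemma 1

For $u\in\mathcal V_1$, let $\Gamma(u)$ be the supremum of $G(v)$ over all decompositions $u=f+\nu+e$ with $f=G\circ\Phi\in\mathcal L$, $\nu\in\mathcal N_\rho$ and $\|e\|\le\epsilon$. Put $\Gamma(u)=-\infty$ if there is none.

The function $\Gamma$ is concave and lies in $[0,1/2]$ on the ball of radius $\epsilon$. It therefore has a supergradient $\psi_v\in\mathcal V_1$ at $0$. Since $\Gamma(0)\le\omega_\rho(\epsilon)$, every such decomposition satisfies

$$G(v)\le\omega_\rho(\epsilon)+\langle\psi_v,f+\nu+e\rangle.$$

Choose $e$ with $\langle\psi_v,e\rangle=-\epsilon\|\psi_v\|$. Applying the inequality to both $(f,\nu)$ and $(-f,-\nu)$ proves the lemma. ∎

### Proof of Lemma 2

We start from a local average and cancel its low-degree moments in the far left tail, where $f$ is nearly constant.

Put $T=\sqrt{2\log(1/h)}\ge2$, so that $\Phi(-T)\le h$. Choose an interval $J\subset[h,1-h]$ of length $h$ whose points are within $2h$ of $v$. Define

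$$\chi(z)=\frac{\mathbf 1\{\Phi(z)\in J\}}h-\frac{\mathbf 1\{h\le\Phi(z)\le1-h\}}{1-2h}.$$

This function is supported in $[-T,T]$. It satisfies $\langle\chi,1\rangle=0$, $\langle|\chi|,1\rangle\le2$ and $\|\chi\|\le h^{-1/2}$. The average of $G$ over $J$ is within $2h$ of $G(v)$, and its average over $[h,1-h]$ is at most $2h$ in absolute value. Hence $|\langle\chi,f\rangle-G(v)|\le4h$.

Let $W=[-(1+\eta)T,-T]$, and let $\operatorname{av}_W$ denote the Lebesgue average over $W$. Let $p_k$ be the Legendre polynomials orthonormal for $\operatorname{av}_W$. The increasing affine map of $W$ onto $[-1,1]$ sends $[-T,T]$ into $[1,5/\eta]$. The classical Legendre polynomial of degree $k$ lies in $[1,(2x)^k]$ for $x\ge1$. Thus $|p_k|\le\sqrt{2k+1}\,(10/\eta)^k$ on $[-T,T]$.

Set $p=\sum_{k<K}\langle\chi,p_k\rangle p_k$. Using $K\le2^{K-1}$, we obtain

$$(\operatorname{av}_Wp^2)^{1/2}\le2K(10/\eta)^{K-1}\le\eta A/10.$$

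Now define

$$\psi_{v,h}=\chi-\frac{p\,\mathbf 1_W}{\eta T\varphi}.$$

Then $\langle\psi_{v,h},u\rangle=\langle\chi,u\rangle-\operatorname{av}_W(pu)$. This vanishes for $u=p_0,\dots,p_{K-1}$, so $\psi_{v,h}\in\mathcal V_K$.

We have $\operatorname{av}_Wp=\langle\chi,1\rangle=0$, and $f$ varies by at most $h$ on $W$. Since $A\ge40$, the bias is at most $4h+\eta Ah/10\le Ah$.

On $W$ we have $\varphi\ge h^{(1+\eta)^2}/\sqrt{2\pi}$, and $(1+\eta)^2\le1+3\eta$. Therefore

$$\|\psi_{v,h}\|\le h^{-1/2}+\frac{\eta A}{10}\Big(\frac{\sqrt{2\pi}}{\eta T}\Big)^{1/2}h^{-(1+3\eta)/2}\le Ah^{-(1+3\eta)/2}.\qquad∎$$

### Proof of Lemma 3

Fix $j$. Let $z_{(1)}<\dots<z_{(n)}$ be the ordered latent values of the $j$th covariate, and put $\hat z(z)=z_{(\lceil n\Phi(z)\rceil)}$. Define

$$e_i=y_{[i]}-b_0-m_j(z_{(i)}),\qquad w_i=\langle\psi,\mathbf 1\{\lceil n\Phi\rceil=i\}\rangle.$$

Because $\psi$ has mean zero,

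$$\langle\psi,\hat m_j-m_j\rangle=\langle\psi,m_j\circ\hat z-m_j\rangle+\sum_iw_ie_i.$$

By (2), $m_j$ is 1-Lipschitz. The first term is therefore at most $\|\psi\|D_j$ in absolute value, where $D_j=\|\hat z-\mathrm{id}\|$. This is the quadratic Wasserstein distance between $N(0,1)$ and the empirical law of $n$ independent draws from it.

Bobkov and Ledoux (2019) show that $\mathbb ED_j^2=O(\log\log n/n)$. We need only $\mathbb ED_j^2\le C(\log n)/n$. Since $D_j$ is an $n^{-1/2}$-Lipschitz function of the sample, Gaussian concentration gives $\max_jD_j\le C\lambda$ with probability at least $1-e^{-\ell}/6$.

Given the $j$th column, the $e_i$ are independent and centered. The sum $\sum_lg_l(x_l)$ ranges over an interval of length at most one. By Hoeffding's lemma, each $e_i$ is conditionally sub-Gaussian with variance proxy $5/4$. Cauchy–Schwarz gives $\sum_iw_i^2\le\|\psi\|^2/n$. Hence

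$$\mathbb P\Big(\Big|\sum_iw_ie_i\Big|>t\lambda\|\psi\|\Big)\le2e^{-2t^2\ell/5}.$$

A union bound over $j$ and $\Psi$, with $t$ large in terms of $a$, finishes the proof. ∎

### Proof of Theorem 1

If $\lambda>1/32$, then $r\ge1/2\ge\|g_j\|_\infty$ for large $C_0$, by (12) or (7). So assume $\lambda\le1/32$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-e^{-\ell}/3$,

$$\max_j\|\hat F_j-F_j\|_\infty\le C\lambda.\tag{13}$$

On this event, $|g_j(x)-G_j(v_{i_j(x)})|\le C\lambda$ for all $j$ and $x$. It remains to bound the error in estimating the values $G_j(v_i)$.

*General version.* Apply Lemma 3 to the $n$ weights $\psi_{v_i}$. By (2) and Lemma 1,

$$|\langle\psi_{v_i},\hat m_j\rangle-G_j(v_i)|\le\omega_\rho(\lambda)+C\lambda\|\psi_{v_i}\|\le(1+C)\,\omega_\rho(\lambda).$$

Since $\lambda\le4\omega_\rho(\lambda)$ by (12), this proves (9) with a universal $C_0$.

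*Sparse version.* Constants may now depend on $\rho$ and $\eta$. Let $\Psi$ consist of the functions $(I-\Pi)\psi_{v_i,h}$ and a $1/2$-net of the unit sphere in the range of $\Pi$. The net needs at most $5^{K'-K}\le e^{C\ell}$ points. On the event of Lemma 3, we then have $\max_j\|\Pi(\hat m_j-m_j)\|\le C\lambda$.

Kendall's tau is a bounded U-statistic with mean $(2/\pi)\arcsin\Sigma_{jl}$. By Hoeffding's inequality, $\max_{j,l}|\hat t_{jl}-\Sigma_{jl}|\le C\lambda$ with probability at least $1-e^{-\ell}/3$. For $|t|,|t'|\le\rho$, the operator norm of $P_t-P_{t'}$ is at most $|t-t'|/(1-\rho)$. Also $\sum_l\|f_l\|\le1$. By (2), the point $u_l=\Pi f_l$ is therefore feasible in (6) when $C_1$ is large enough.

We now use the coherence argument of Lounici (2008). Put $\delta_l=\hat u_l-\Pi f_l$ and $M=\max_l\|\delta_l\|$. By minimality, the sum of $\|\delta_l\|$ over null variables is at most its sum over active variables. Hence $\sum_l\|\delta_l\|\le2sM$. Feasibility of both points, together with $\rho^K\le1/(4s)$, gives

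$$\|\delta_j\|\le2C_1\lambda+\rho^K\sum_{l\ne j}\|\delta_l\|\le2C_1\lambda+M/2.$$

Thus $M\le4C_1\lambda$.

Take any $\psi\in\mathcal V_K$ such that $\psi^\circ=(I-\Pi)\psi$ belongs to $\Psi$. Then $\psi^\circ\in\mathcal V_{K'}$, and

$$\langle\psi,\tilde m_j-f_j\rangle=\langle\psi,\delta_j\rangle+\langle\psi^\circ,\hat m_j-m_j\rangle+\langle\psi^\circ,m_j-f_j\rangle.$$

Bound the three terms by $M\le 4C_1\lambda$, by Lemma 3, and by (11) with $\rho^{K'}\le1/n$. This yields

$$|\langle\psi,\tilde m_j-f_j\rangle|\le C\lambda\|\psi\|.\tag{14}$$

With $h=\lambda^{2/3}\le1/8$, Lemma 2 now gives

$$|\langle\psi_{v_i,h},\tilde m_j\rangle-G_j(v_i)|\le Ah+C\lambda Ah^{-(1+3\eta)/2}\le CA\lambda^{2/3-\eta}.$$

Since $A\le(20/\eta)(4s)^\zeta$, this proves (9).

*FDR.* On the event in (9), the quantities $\|\hat g_j\|_\infty$ and $N(\hat g_j)$ are within $r$ of $\|g_j\|_\infty$ and $N(g_j)$. By (8), there is then no false discovery. Each FDR is at most $q/(nd)$. ∎

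### Proof of Theorem 2

Part i) follows from the same two comparisons and (8).

For ii), put $h_*=1/(4\kappa A)$ and $\psi=\psi_{1,h_*}-\psi_{0,h_*}$. Add $(I-\Pi)\psi$ to the set $\Psi$ above, so that (14) applies to $\psi$. Lemma 2 gives $\|\psi\|\le2Ah_*^{-5/4}\le CA^3$.

The function $Q_j$ is $\kappa$-Lipschitz, with $Q_j(1)-Q_j(0)=1$. By Lemma 2,

$$S_j:=\langle\psi,Q_j\circ\Phi\rangle\ge1-2\kappa Ah_*=1/2.$$

Let $\hat Q_j$ be the empirical quantile function, and define

$$\hat S_j=\max\{1/2,\langle\psi,\hat Q_j\circ\Phi\rangle\},\qquad\hat\beta_j=\langle\psi,\tilde m_j\rangle/\hat S_j.$$

By (13), $|\hat S_j-S_j|\le C\kappa\lambda\|\psi\|$. For $j\notin\mathcal I_N$, we have $\langle\psi,f_j\rangle=\beta_jS_j$ and $|\beta_j|=|G_j(1)-G_j(0)|\le1$. With (14), this gives $|\hat\beta_j-\beta_j|\le C\lambda\|\psi\|\le Cs^{3\zeta}\lambda$. ∎

### Proof of Theorem 3

**Step 1: an entire function.** For $u\in L^2(\varphi)$ with Hermite coefficients $u_k$, define

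$$B_u(w)=\sum_{k\ge1}\sqrt k\,u_k\frac{w^{k-1}}{\sqrt{(k-1)!}},\qquad w\in\mathbb C.$$

This is the derivative of the Bargmann transform of $u$. By Cauchy–Schwarz,

$$|B_u(w)|\le\|u\|\{(1+|w|^2)e^{|w|^2}\}^{1/2}\le\|u\|e^{|w|^2}.\tag{15}$$

Let $f\in\mathcal L$ have Hermite coefficients $\theta_k$. Then $f'=\sum_k\sqrt k\,\theta_kH_{k-1}$. For real $x$, the Hermite generating function gives $B_f(x)=\int f'(z)\varphi(z-x)\,dz$. Since $|f'|\le\varphi$,

$$|B_f(x)|\le e^{-x^2/4}.\tag{16}$$

Also $\sum_kk\theta_k^2=\|f'\|^2\le1$. By convexity and then Cauchy–Schwarz, every $\nu\in\mathcal N_\rho$ satisfies

$$\sum_{k\ge1}k\rho^{-2(k-1)}\nu_k^2\le1,\qquad|B_\nu(w)|\le e^{\rho^2|w|^2/2}.\tag{17}$$

**Step 2: a local uncertainty principle.** Let $\rho<1/\sqrt2$. We claim that there is $c=c(\rho)>0$ with the following property. If $U$ is subharmonic near the closed unit disc and

$$U(w)\le\rho^2|w|^2/2\quad(|w|\le1),\qquad U(x)\le-x^2/4\quad(-1\le x\le1),$$

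then $U\le-c$ on $\{|w|\le c\}$.

Put $\sigma=\arccos(2\rho^2)\in(0,\pi/2)$, $\alpha=(\pi-\sigma)/2$ and $\gamma=\pi/\alpha>2$. Consider the sector $\{|w|\le1,\ 0\le\arg w\le\alpha\}$. Since $\cos2\alpha=-2\rho^2$, the subharmonic function $U(w)+\operatorname{Re}(w^2)/4$ is at most $0$ on both straight edges. It is at most $1/2$ on the arc.

The map $w\mapsto w^\gamma$ sends the sector to a half disc. The harmonic measure of the arc, seen from $w$, is therefore

$$\frac2\pi\arg\frac{1+w^\gamma}{1-w^\gamma}\le\frac4\pi\arctan|w|^\gamma\le2|w|^\gamma.$$

By the maximum principle, $U(w)\le-\operatorname{Re}(w^2)/4+|w|^\gamma$ on the sector. The same argument applies to its reflections in the other three quadrants. Using the assumed bound outside these four sectors, we obtain on the whole disc

$$U(te^{i\phi})\le t^2\Theta(\phi)+t^\gamma,\qquad\Theta(\phi)=\min\{-\tfrac14\cos2\phi,\ \tfrac12\rho^2\}.$$

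The mean of $\Theta$ over the circle is

$$\frac2\pi\Big(-\frac{\sin2\alpha}8+\frac\sigma2\cdot\frac{\cos\sigma}4\Big)=-\frac{\sin\sigma-\sigma\cos\sigma}{4\pi}=:-3c_1<0.$$

Fix $t\in(0,1)$ with $t^{\gamma-2}=c_1$. On the disc of radius $t$, the Poisson integral of $t^2\Theta+t^\gamma$ dominates $U$. This integral depends only on $\rho$, is continuous, and equals $-2c_1t^2$ at the origin. The claim follows.

**Step 3: proof of i).** Suppose $\|f+\nu\|\le\epsilon<1$, with $f\in\mathcal L$ nonzero and $\nu\in\mathcal N_\rho$. Put $R=\sqrt{\log(1/\epsilon)}$. By (15) and (17),

$$|B_f(w)|\le\epsilon e^{|w|^2}+e^{\rho^2|w|^2/2}\le2e^{\rho^2|w|^2/2}\qquad(|w|\le R).$$

Together with (16), this shows that Step 2 applies to $U(w)=R^{-2}\log|B_f(Rw)/2|$. Hence $|B_f|\le2\epsilon^c$ on $\{|w|\le cR\}$.

For $1\le k\le c^2R^2$, we have $\sqrt{(k-1)!}\le(cR)^{k-1}$. Cauchy's estimate then gives $|\theta_k|\le2\epsilon^c$. By (11), the part of $f$ of degree above $c^2R^2$ has norm at most $\epsilon+\rho^{c^2R^2}$. Since $\theta_0=0$,

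$$\|f\|\le2cR\,\epsilon^c+\epsilon+\epsilon^{c^2\log(1/\rho)}\le C\epsilon^{c'}$$

for some $C,c'>0$ depending only on $\rho$. Inequality (10) completes the proof of i).

**Step 4: proof of ii).** We use Hardy's lemma (Hardy 1933; Sitaram and Sundari 1997): an entire function with $|B(w)|\le Ce^{a|w|^2}$ on $\mathbb C$ and $|B(x)|\le Ce^{-ax^2}$ on $\mathbb R$, where $a>0$, is a constant multiple of $e^{-aw^2}$.

Suppose $\omega_\rho(\epsilon)$ does not tend to zero. By the Arzelà–Ascoli theorem, some nonzero $f\in\mathcal L$ is an $L^2$ limit of elements of $\mathcal N_\rho$. By Fatou's lemma, its coefficients satisfy the first inequality in (17). Thus $|B_f(w)|\le e^{|w|^2/4}$. Applying Cauchy–Schwarz only to a far tail of the series shows further that $|B_f(w)|=o(e^{|w|^2/4})$ as $|w|\to\infty$.

By (16) and Hardy's lemma, $B_f(w)=ae^{-w^2/4}$ for a constant $a$. The growth bound on the imaginary axis forces $a=0$. Then $f=0$, a contradiction.

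**Step 5: proof of iii).** Put $a=(2\rho^2-1)^{-1/2}>1$, and define

$$f(z)=\frac{\Phi(z)-1/2}a,\qquad u(z)=\frac{\Phi(az)-1/2}a.$$

Both functions are odd, and their derivatives are bounded by $\varphi$. So both belong to $\mathcal L$. Since $1+a^2(1-\rho^2)=a^2\rho^2$,

$$\mathbb E\,\Phi\big(a\rho z+a\sqrt{1-\rho^2}\,\xi\big)=\Phi\Big(\frac{a\rho z}{\sqrt{1+a^2(1-\rho^2)}}\Big)=\Phi(z).$$

Thus $P_\rho u=f$. Taking $\nu=-P_\rho u$ gives $\omega_\rho(0)\ge\|f\|_\infty=1/(2a)$. ∎

### Proof of Theorem 4

**Step 1: realizing the modulus.** Suppose first that $s>D:=\lceil\lambda^{-2}\rceil$. Choose $f\in\mathcal L$ and $\nu\in\mathcal N_\rho$ with $\|f+\nu\|\le\lambda$ and $\|f\|_\infty\ge\omega_\rho(\lambda)/2$.

We use Maurey's sampling argument. Write $\nu=\mathbb E\,P_tu$ for a random pair $(t,u)$ taking finitely many values in $[-\rho,\rho]\times\mathcal L$. Draw $D$ independent copies $(t_l,u_l)$, and set

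$$z_l=t_lz_0+\sqrt{1-t_l^2}\,\xi_l,$$

where $z_0,\xi_1,\dots,\xi_D$ are independent standard normals. Given $z_0$, the variables $u_l(z_l)$ are independent, bounded by $1/2$, and have mean $\nu(z_0)$. We can therefore fix the pairs so that

$$\mathbb E\Big\{D^{-1}\sum_lu_l(z_l)-\nu(z_0)\Big\}^2\le\lambda^2.$$

With the pairs fixed, $(z_0,\dots,z_D)$ is Gaussian, and its correlations $t_l$ and $t_lt_{l'}$ are at most $\rho$ in absolute value. Put

$$\mu=\frac1{32}\Big\{f(z_0)+D^{-1}\sum_lu_l(z_l)\Big\}.$$

This is an additive function of the uniform covariates $\Phi(z_l)$, with at most $s$ components. Their Lipschitz constants sum to at most $1/16$, and the first component has sup norm at least $\Delta$. Moreover,

$$\mathbb E\mu=0,\qquad|\mu|\le1/32,\qquad\mathbb E\mu^2\le\lambda^2/256.\tag{18}$$

If $s\le\lceil\lambda^{-2}\rceil$, take instead $D=0$ and $\mu=f(z_0)/32$, where $f$ is the function used for (12) with $\epsilon=\lambda$. The same properties hold.

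**Step 2: hiding the active block.** Form $M=\lfloor d/(D+1)\rfloor$ independent copies of this block of covariates, and make any remaining covariates independent and uniform. For large $n$, we have $M\ge\lfloor\sqrt d\rfloor$ and $\ell\le2\log d$. All laws below share this design.

Under $\mathbb P_b$, for $1\le b\le M$, let $y=\mu_b+\xi/2$, where $\mu_b$ is $\mu$ evaluated on block $b$ and $\xi$ is an independent standard normal. Under $\mathbb P_0$, let $y$ have the same marginal law but be independent of $\mathbf x$. By (18) and Hoeffding's lemma, this marginal law is admissible as noise. All these laws lie in $\mathcal P(\rho,s)$, and every variable is null under $\mathbb P_0$.

Let $p(y\mid\mu)$ be the $N(\mu,1/4)$ density, and let $p(y)=\mathbb E\,p(y\mid\mu)$. The likelihood ratios of the samples are

$$\Lambda_b=\prod_{i=1}^n\frac{p(y_i\mid\mu_b(\mathbf x_i))}{p(y_i)}.$$

Under $\mathbb P_0$, given the responses, they are independent with mean one. Hence they are uncorrelated.

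Let $\mu'$ be an independent copy of $\mu$. Jensen's inequality gives $1/p(y)\le\mathbb E\{1/p(y\mid\mu')\}$. Evaluating the Gaussian integral and using (18),

$$\mathbb E_0\Lambda_b^2\le\big(\mathbb Ee^{4(\mu-\mu')^2}\big)^n\le(1+16\,\mathbb E\mu^2)^n\le e^{\ell/16}\le d^{1/8}.$$

The mixture $\bar{\mathbb P}=M^{-1}\sum_b\mathbb P_b$ therefore satisfies $\chi^2(\bar{\mathbb P},\mathbb P_0)\le d^{1/8}/M\to0$. In particular, its total variation distance from $\mathbb P_0$ tends to zero.

**Step 3: conclusion.** Let $E=\{\max_j\|\hat g_j\|_\infty\ge\Delta/2\}$. The estimation error is at least $\Delta/2$ on $E$ under $\mathbb P_0$, and on $E^c$ under every $\mathbb P_b$. Since $\mathbb P_0(E)+\bar{\mathbb P}(E^c)\ge1-o(1)$, part i) follows.

Under $\mathbb P_0$, every discovery is a null variable. A rule as in ii) therefore makes any discovery with probability at most $2q$. Under $\bar{\mathbb P}$, and hence under some $\mathbb P_b$, this probability is at most $2q+o(1)$. The first variable of block $b$ has $\|g_j\|_\infty\ge\Delta$, which proves ii). ∎
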